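\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Pmic}{\Pro_{\mathrm{mic}}}
\newcommand{\Pcan}{\Pro_{\mathrm{can}}}
\newcommand{\Emic}{\Exp_{\mathrm{mic}}}
\newcommand{\Ecan}{\Exp_{\mathrm{can}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ones}{\vec{1}}
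\newcommand{\ER}{Erd\H{o}s-R\'enyi\ }

\begin{document}

\title{Breaking of ensemble equivalence without a spectral signature\\
for colour-constrained dense random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dionigi, Garlaschelli, den Hollander and Mandjes proposed that \emph{breaking of ensemble
equivalence} in a constrained random graph shows up in the largest eigenvalue of the adjacency
matrix, apart from exceptional constraints, for which other spectral quantities might be used. We
exhibit a large class of linear constraints for which it shows up neither in the spectrum nor in any
other graph invariant. Split the pairs of $n$ vertices into colour classes of equal size, each of
maximal degree at most $D$, and prescribe the same edge density $p$ in every class. Here $D$ is fixed
and $p$ is bounded away from $0$ and $1$. The relative entropy $S_n$ of the microcanonical and the
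canonical ensemble is then at least of order $n\log n$, so equivalence is broken. We prove that if
$S_n\le\log n!-n\log D-C(\log n)^2$, then the isomorphism class of the microcanonical graph has
asymptotically the same law, in total variation, as when only the total number of edges is fixed. The
latter constraint has the same canonical ensemble and does not break equivalence. If
$S_n\ge\log n!+2\log n$, then the two laws are asymptotically singular. Hence all proper colourings
($D=1$) with classes of equal size share the threshold $\log n!$, with a window of order
$(\log n)^2$, and we construct a colouring for which this order is attained. The main tool is a
second moment computation over all relabellings of the vertices.
\vspace{0.2cm}\\
\emph{Key words.} Constrained random graphs; ensemble equivalence; relative entropy; largest
eigenvalue; graph invariants; edge colourings; second moment method.\\
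\emph{MSC2020:} 05C80, 60B20, 60C05, 82B20.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background.}

A constraint on a random graph with $n$ vertices gives rise to two probability distributions. The
\emph{microcanonical ensemble} $\Pmic$ is uniform on the graphs that satisfy it. The \emph{canonical
ensemble} $\Pcan$ has maximal entropy among the distributions that satisfy it in expectation. Let
$S_n$ be the relative entropy of $\Pmic$ with respect to $\Pcan$. As in \cite{DGHM}, we speak of
\emph{ensemble equivalence} (EE) when $S_n=o(n)$, and of \emph{breaking of ensemble equivalence}
(BEE) otherwise. Fixing the number of edges gives EE \cite{SMHG}. Fixing all degrees in a dense
regular graph gives BEE, with $S_n\sim\frac12n\log n$ \cite{GHR}. See \cite{T} for the general
theory.

Relative entropy compares two distributions and cannot be read off from a single graph. It is
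therefore natural to look for a structural quantity of the graph that reveals BEE.

\paragraph{Spectral signature of BEE.}

Dionigi, Garlaschelli, den Hollander and Mandjes \cite{DGHM} proposed the largest eigenvalue
$\lambda_1$ of the adjacency matrix. Their working hypothesis concerns
\begin{equation}
\Delta_\infty=\lim_{n\to\infty}\big(\Ecan[\lambda_1]-\Emic[\lambda_1]\big),
\end{equation}
and has two parts: $\Delta_\infty\ne0$ implies BEE, and BEE implies $\Delta_\infty\ne0$ unless the
constraint is exceptional. Put $N=\binom n2$. In the dense regime their result is as follows.

\begin{theorem}[{\cite[Theorem 1.2]{DGHM}}]
\label{thm:source}
{\rm (1)} If all degrees are constrained to equal $d(n)$, with $nd(n)$ even and
$d(n)/n\to p\in(0,1)$, then $\Delta_\infty=1-p$.\\
{\rm (2)} If the number of edges is constrained to equal $L(n)$, with $L(n)/N$ bounded away from $0$
and $1$, then $\Delta_\infty=0$.
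\end{theorem}

Later work supports the hypothesis. A gap of order $n$ was found in \cite{HM} for a constraint on a
single subgraph density, in part of the phase where $S_n$ is of order $n^2$. A gap of order $1$ was
reported in \cite{DGHH} for diverging degrees below the scale $\sqrt n$. The exceptions discussed in
\cite[Remark 1.4]{DGHM} are specific to $\lambda_1$: either the graph is almost complete, or
$\lambda_1$ is itself the constraint. For the former it is suggested there that other spectral
quantities may do better.

In this paper we ask how much relative entropy can remain hidden when we are allowed to use any
\emph{graph invariant}, i.e., any function of the graph that does not depend on the labelling of the
vertices. This includes every function of the adjacency spectrum and of the Laplacian spectrum.

\paragraph{Colour constraints.}

Let $\omega$ assign a colour in $[m]$ to each of the $N$ pairs of vertices. We call $\omega$ a
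\emph{$D$-colouring} when the colour classes $B_1,\dots,B_m$ all have the same size $s=N/m$ and no
vertex lies in more than $D$ pairs of the same colour. For $D=1$ the colouring is proper, i.e., the
classes are matchings. Given $p$ with $ps\in\mathbb N$, the \emph{colour constraint} requires that
\begin{equation}
\label{eq:constraint}
\text{the graph has $ps$ edges in $B_k$ for every $k\in[m]$.}
\end{equation}
The parameters $\omega,m,s,p$ may all depend on $n$. The canonical ensemble is the \ER random graph
$G(n,p)$. This is also the canonical ensemble of the constraint in Theorem~\ref{thm:source}(2) with
$L=pN$, for which EE holds. We write $\Pro_L$ for the microcanonical ensemble of that constraint,
i.e., the uniform distribution on the graphs with $L$ edges.

An invariant can register the BEE caused by \eqref{eq:constraint} only if it behaves differently
under $\Pmic$ and under $\Pro_L$. Accordingly, let $\TV_n$ be the total variation distance between
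the laws of the \emph{isomorphism class} of the graph under $\Pmic$ and under $\Pro_L$. Our main
result is the following.

\begin{theorem}
\label{thm:main}
Fix $D\in\mathbb N$ and $\delta\in(0,\frac12]$. There are $C_0,n_0<\infty$ such that the following
hold for all $n\ge n_0$, all $D$-colourings and all $p\in[\delta,1-\delta]$ with $ps\in\mathbb N$.\\
{\rm (1)} Suppose that
\begin{equation}
\label{eq:below}
S_n\le\log n!-n\log D-C_0(\log n)^2.
\end{equation}
Then every real-valued graph invariant $\varphi$ satisfies
\begin{equation}
\label{eq:invariant}
\big|\Emic[\varphi]-\Exp_L[\varphi]\big|\le n^{-1/14}\sqrt{\Var_L[\varphi]},
\end{equation}
and in particular $\TV_n\le n^{-1/14}$. Along every sequence of such constraints BEE occurs, with
$S_n=\Theta(n\log n)$, while $\Delta_\infty=0$.\\
{\rm (2)} Without any assumption on $S_n$, we have $\TV_n\ge1-C_0\,n\,n!\,\ee^{-S_n}$. In particular,
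$\TV_n\to1$ when $S_n\ge\log n!+2\log n$.
\end{theorem}

Part (2) is a union bound, and the substance of the theorem is that part (1) matches it for
\emph{every} colouring. In terms of the number of constraints, for fixed $D$, $\delta$ and
$\varepsilon>0$,
\begin{equation}
\label{eq:2n}
\lim_{n\to\infty}\TV_n=
\begin{cases}
0,&\text{if } m\le(2-\varepsilon)n,\\
1,&\text{if } m\ge(2+\varepsilon)n.
\end{cases}
\end{equation}
For $D=1$ the theorem locates the threshold for $S_n$ up to $O((\log n)^2)$. Our second result shows
that this order cannot be improved, and that at $m\sim2n$ the answer depends on the density.

\begin{theorem}
\label{thm:sharp}
Let $n\to\infty$ along the powers of $2$. There are $1$-colourings with $m=2(n-1)$ and $s=n/4$ that
have the following properties, where always $p(n)s\in\mathbb N$.\\
{\rm (1)} If $p(n)\to p\in(0,1)$, then $\TV_n\to0$ when $p(1-p)<2/(\pi\ee)$ and $\TV_n\to1$ when
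$p(1-p)>2/(\pi\ee)$.\\
{\rm (2)} There are $p(n)\in[\frac14,\frac12]$ for which $S_n=\log n!-(\log n)^2+O(1)$ and
$\TV_n\to1$.
\end{theorem}

\begin{remark}[Two examples]
Let $n$ be odd and take $\omega(\{i,j\})=i+j \bmod n$, so that $D=1$ and $m=n$. Then
\eqref{eq:constraint} fixes the sums along the cyclic \emph{anti-diagonals} of the adjacency matrix,
whereas Theorem~\ref{thm:source}(1) fixes the sums along its \emph{rows}. The two models have the
same number of constraints, the same canonical ensemble and the same leading term
$S_n\sim\frac12n\log n$. The row constraints shift $\lambda_1$ by $1-p$. Under the anti-diagonal
constraints, the graph can be coupled to a sample of $\Pro_L$ so that the two are isomorphic with
high probability.

The same conclusion holds for the spatial network in which the vertices lie on a cycle of odd length
$n$ and there are $pn$ edges of each length. Here $D=2$ and $S_n\sim\frac14n\log n$.
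\end{remark}

\begin{remark}[Some bound on $D$ is needed]
Let $n$ be odd and let the classes be the stars $B_i=\{\{i,i+j\}\colon1\le j\le s\}$, with
$s=(n-1)/2$ and addition modulo $n$. Again $S_n\sim\frac12n\log n$. Under $\Pmic$ each degree $k_i$
is $ps$ plus a binomial$(s,p)$ variable, so $\sum_i(k_i-2ps)^2$ has mean $p(1-p)N$. Under $\Pro_L$
this sum is $(2+o(1))p(1-p)N$ with high probability, by \cite[Lemma 5.1]{DGHM} and
\eqref{eq:transfer} below. By Markov's inequality, $\TV_n$ does not tend to $0$.
\end{remark}

\begin{remark}[Scope]
Our results concern the second part of the working hypothesis. The number of edges does distinguish
$\Pmic$ from $\Pcan$, but it does so already for the equivalent ensembles $\Pro_L$ and $\Pcan$, which
is why $\Pro_L$ is our reference. The invariant used in Theorem~\ref{thm:main}(2) is the existence of
a labelling that satisfies \eqref{eq:constraint}. We do not claim that the spectrum alone suffices
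above the threshold. This would follow if a sample of $\Pro_L$ were determined by its spectrum with
high probability, which is a variant of Haemers' conjecture (see \cite{X} for recent progress).
\end{remark}

\paragraph{Related work.}

It is well understood that vertex labels can carry an entropy of up to $\log n!$. Its role in network
models is studied in \cite{PHSHK}, and Gibbs ensembles defined directly on unlabelled graphs are
studied in \cite{EK}. One can use up this entropy artificially, by keeping one labelling of each
graph. Theorem~\ref{thm:main} says that ordinary edge counts are absorbed by the labels in the same
way, until essentially all of this entropy is spent. In combinatorial terms, under \eqref{eq:below}
almost every graph with $L$ edges has an exactly colour-balanced copy in the coloured complete graph.
Approximately balanced copies of bounded-degree graphs are constructed in \cite{HST}.

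The use of a second moment to show that a planted structure is invisible is standard; see \cite{BCE},
and \cite{WXY} for a hidden vertex permutation. The Fourier analysis in Section~\ref{sec:typical}
follows the pattern of \cite{MW,BH}. The proof of Lemma~\ref{lem:symmetries} adapts the idea of
describing an isomorphism by its action on logarithmically many generators \cite{Mi}.

\paragraph{Outline.}

Section~\ref{sec:ensembles} identifies the two ensembles and their relative entropy.
Section~\ref{sec:method} reduces the problem to an average over permutations. Section~\ref{sec:below}
proves Theorem~\ref{thm:main}(1), and Section~\ref{sec:above} proves Theorems~\ref{thm:main}(2)
and~\ref{thm:sharp}.

\section{Gibbs ensembles for colour constraints}
\label{sec:ensembles}

Throughout the paper $n$ is large, and $c,C$ are positive constants that may change from line to
line. Unless stated otherwise, these and all implied constants depend only on $D$ and $\delta$. For a
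pair $e$, let $a_e$ be the indicator that $e$ is an edge. We abbreviate
\[
v=p(1-p),\qquad \beta=vs .
\]

Let $\Gamma$ be the set of graphs on $[n]$ that satisfy \eqref{eq:constraint}. Under $\Pmic$ the edge
sets in the different classes are independent uniform subsets of size $ps$. The law of $G(n,p)$ is a
Gibbs measure for the $m$ edge counts and gives each of them mean $ps$, so it equals $\Pcan$. It is
constant on $\Gamma$, and hence $S_n=-\log\Pcan(\Gamma)$. For $h$ with $ph\in\mathbb N$, Stirling's
formula gives
\begin{equation}
\label{eq:stirling}
b_h=\binom h{ph}p^{ph}(1-p)^{h-ph}=(2\pi vh)^{-1/2}\,\ee^{O(1/h)}.
\end{equation}
Therefore
\begin{equation}
\label{eq:entropy}
S_n=-m\log b_s=\tfrac m2\log(2\pi\beta)+O(m/s).
\end{equation}
Since $\Pro_L$ is $\Pcan$ conditioned on an event of probability $b_N$, we also have
\begin{equation}
\label{eq:transfer}
\Pro_L(\cdot)\le Cn\,\Pcan(\cdot),\qquad
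\Pro_L(\Gamma)=\ee^{-S_n}/b_N,\qquad
\Pmic=\Pro_L(\,\cdot\mid\Gamma).
\end{equation}

Each vertex sees at least $(n-1)/D$ colours, so $m\ge(n-1)/D$. If $m\le n(\log n)^2$, then
\eqref{eq:entropy} gives $S_n=(\frac12+o(1))\,m\log n$. Otherwise $S_n\ge\delta n(\log n)^2$, because
$b_s\le1-\delta$. Thus $S_n\ge cn\log n$ in all cases, so that BEE always occurs, and \eqref{eq:2n}
follows from Theorem~\ref{thm:main}. Moreover, if $S_n\le\log n!$, then
\begin{equation}
\label{eq:standing}
m\le3n,\qquad m\asymp s\asymp\beta\asymp n,\qquad \beta^{m/2}\le n^n,\qquad
\Pro_L(\Gamma)\asymp\sqrt m\,(2\pi\beta)^{-(m-1)/2}.
\end{equation}

\section{Relabelling method}
\label{sec:method}

\paragraph{Counting labellings.}

The transfer method of \cite{DGHM} controls events whose canonical probability is $o(\ee^{-S_n})$. To
control all invariant events, we average over the labels. A permutation $\sigma$ of $[n]$ acts on
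pairs and on graphs. Write $\bP$ and $\bE$ for probability and expectation over a uniform $\sigma$,
and put
\[
X(g)=|\{\sigma\colon\sigma g\in\Gamma\}|,\qquad
q(\sigma)=\Pmic(\{g\colon\sigma g\in\Gamma\}),\qquad
R(\sigma)=\frac{q(\sigma)}{\Pro_L(\Gamma)}.
\]

\begin{lemma}
\label{lem:moments}
{\rm (a)} Every graph invariant $\varphi$ satisfies
$|\Emic[\varphi]-\Exp_L[\varphi]|^2\le(\bE[R]-1)\,\Var_L[\varphi]$.\\
{\rm (b)} If a group $\mathcal A$ of permutations of $[n]$ preserves $\Gamma$, then
$1-\TV_n\le n!\,\Pro_L(\Gamma)/|\mathcal A|$.
\end{lemma}

\begin{proof}
Since $\Pro_L$ is invariant under relabelling,
\[
\Exp_L[\varphi X]=n!\,\Pro_L(\Gamma)\,\Emic[\varphi],\qquad
\Exp_L[X^2]=n!\,\Pro_L(\Gamma)\sum_\sigma q(\sigma).
\]
So under $\Pro_L$ the variable $X/(n!\,\Pro_L(\Gamma))$ has mean $1$ and variance $\bE[R]-1$, and its
covariance with $\varphi$ is $\Emic[\varphi]-\Exp_L[\varphi]$. Cauchy-Schwarz gives (a). For (b), the
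event $\{X\ge1\}$ is invariant and has microcanonical probability $1$. On this event
$X\ge|\mathcal A|$, and the claim follows from Markov's inequality under $\Pro_L$.
\end{proof}

\paragraph{Overlap matrix.}

The value of $q(\sigma)$ depends only on how $\sigma$ mixes the colours. Define
\begin{equation}
W_{kl}=|\{e\colon\omega(e)=k,\ \omega(\sigma e)=l\}|,\qquad
M=W/s,\qquad P=M^TM,\qquad t=t(\sigma)=\mathrm{Tr}\,P .
\end{equation}
The $m\times m$ matrices $M$ and $P$ are doubly stochastic, the eigenvalues of $P$ lie in $[0,1]$,
and $1\le t\le m$. Let $\Pi$ be the $m\times m$ matrix with all entries $1/m$. We call $\sigma$
\emph{typical} when
\begin{equation}
\label{eq:typical}
P=\Pi+s^{-1}I+\mathcal E\qquad\text{with}\qquad\max_{k,l}|\mathcal E_{kl}|\le n^{-4/3}.
\end{equation}

We will show that $R(\sigma)=1+o(1)$ for typical $\sigma$. At the other extreme, a symmetry of the
colouring has $t=m$ and $R(\sigma)=1/\Pro_L(\Gamma)$, which can be almost as large as $n!$. We
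therefore have to weigh the size of $R$ against the number of permutations over the whole range of
$t$.

\section{Proof of Theorem~\ref{thm:main}(1): entropy below the threshold}
\label{sec:below}

In this section we assume that $S_n\le\log n!$, so that \eqref{eq:standing} holds. The full strength
of \eqref{eq:below} is needed only in the last step. Sections~\ref{sec:char}--\ref{sec:typical}
estimate $q(\sigma)$, Section~\ref{sec:count} counts permutations, and Section~\ref{sec:sum} combines
the two.

\subsection{Characteristic functions}
\label{sec:char}

Integrals over $\TT=\Real/2\pi\mathbb Z$ and its powers are with respect to the uniform probability
measure. Let $I_j$ be the modified Bessel functions and put $\Phi(x)=\ee^{-x}I_0(x)$ for $x\ge0$. We
use the standard facts
\begin{equation}
\label{eq:Phi}
\Phi(x)\le\min\{1,C(1+x)^{-1/2}\},\qquad \Phi(x)=(2\pi x)^{-1/2}\ee^{O(1/x)}\quad(x\ge1).
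\end{equation}
From $I_0(x)-I_2(x)=2I_1(x)/x$ and $I_2\le I_1$ we get $(\log I_0)'(x)=I_1(x)/I_0(x)\ge x/(x+2)$.
Integration gives $I_0(\varrho x)\le I_0(x)\exp(-\frac{x^2(1-\varrho^2)}{2(x+2)})$ for
$\varrho\in[0,1]$. Hence, for angles $y_k$ and weights $J_k\ge0$ with sum $x$,
\begin{equation}
\label{eq:star}
\int_\TT\ee^{-\sum_kJ_k(1-\cos(y_k-\theta))}\,\dd\theta
\le\Phi(x)\exp\Big(-\sum_{k<l}\frac{J_kJ_l}{x+2}\big(1-\cos(y_k-y_l)\big)\Big).
\end{equation}
Indeed, the left-hand side equals $\ee^{-x}I_0(\varrho x)$ with
$\varrho x=|\sum_kJ_k\ee^{\ii y_k}|$, and
$x^2(1-\varrho^2)=2\sum_{k<l}J_kJ_l(1-\cos(y_k-y_l))$.

\begin{lemma}
\label{lem:slice}
Let $h$ be large, let $a\in\{0,1\}^h$ be uniform among the vectors with $ph$ ones, and put
$\psi(z)=\Exp[\exp(\ii\sum_j(a_j-p)z_j)]$ for $z\in\Real^h$.\\
{\rm (a)} $|\psi(z)|\le\ee^{C/h}\exp\big(-\frac{vh-2}2\big(1-|h^{-1}\sum_j\ee^{\ii z_j}|^2\big)\big)$.\\
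{\rm (b)} Let $\|z\|_\infty\le\rho\le\frac12$, and let $\mu_2,\mu_3,\mu_4$ be the central moments of
the empirical distribution of $z_1,\dots,z_h$. Then $\psi(z)$ is the exponential of
\[
-\frac v2\frac{h^2}{h-1}\mu_2-\ii\,\frac{v(1-2p)}6h\mu_3
+\frac{vh}{24}\big((1-6v)\mu_4-3(1-4v)\mu_2^2\big)+O(\rho^3+h\rho^5).
\]
\end{lemma}

\begin{proof}
(a) Let $\phi(x)=p\ee^{\ii(1-p)x}+(1-p)\ee^{-\ii px}$. Then
$b_h\psi(z)=\int_\TT\prod_j\phi(z_j-\theta)\,\dd\theta$, and
$|\phi(x)|^2=1-2v(1-\cos x)\le\ee^{-2v(1-\cos x)}$. Apply \eqref{eq:star} with all weights equal to
$v$, and use $\Phi(vh)/b_h=\ee^{O(1/h)}$ and $x^2/(x+2)\ge x-2$.

(b) For complex $\xi$ with $|\xi|\le1$, the polynomial $x\mapsto\prod_j(x+\ee^{\ii\xi z_j/\rho})$ has
all its roots in the open left half-plane. By the Gauss-Lucas theorem so do its non-constant
derivatives, and hence none of its coefficients vanishes. Up to a non-zero factor, $\psi(\xi z/\rho)$
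is one of these coefficients. So $\xi\mapsto\log\psi(\xi z/\rho)$ is analytic on the unit disc. It
vanishes at $0$ and its real part is at most $h$. By the Borel-Carath\'eodory inequality its Taylor
coefficients are at most $2h$ in modulus. At $\xi=\rho$, the terms of order five and higher therefore
sum to $O(h\rho^5)$.

It remains to compute the first four cumulants of $T=\sum_j(a_j-p)z_j=\sum_ja_j(z_j-\bar z)$, where
$\bar z$ is the average of the $z_j$. Put
$p_j=\Exp[a_1\cdots a_j]=p^j-\binom j2p^{j-1}(1-p)/h+O(h^{-2})$. Expanding the powers, we find
$\Exp[T]=0$ and
\begin{align*}
\Exp[T^2]&=(p_1-p_2)h\mu_2=\frac{vh^2}{h-1}\mu_2,\qquad \Exp[T^3]=(p_1-3p_2+2p_3)h\mu_3,\\
\Exp[T^4]&=(p_1-7p_2+12p_3-6p_4)h\mu_4+3(p_2-2p_3+p_4)h^2\mu_2^2 .
\end{align*}
The coefficients of $h\mu_3$ and $h\mu_4$ are $v(1-2p)+O(1/h)$ and $v(1-6v)+O(1/h)$. Finally,
$(p_2-2p_3+p_4)-(p_1-p_2)^2=-v(1-4v)/h+O(h^{-2})$.
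\end{proof}

For $y\in\TT^m$ define
\[
\Psi_\sigma(y)=\Emic\Big[\ee^{\ii\sum_e(a_e-p)y_{\omega(\sigma e)}}\Big],\qquad
\Psi(y)=\Exp_L\Big[\ee^{\ii\sum_e(a_e-p)y_{\omega(e)}}\Big].
\]
These functions are well defined because $ps\in\mathbb N$, and they do not change when a multiple of
$\ones=(1,\dots,1)$ is added to $y$. By Fourier inversion,
\begin{equation}
\label{eq:fourier}
q(\sigma)=\int_{\TT^m}\Psi_\sigma,\qquad\Pro_L(\Gamma)=\int_{\TT^m}\Psi.
\end{equation}
The function $\Psi_\sigma$ is a product of $m$ factors of the form in Lemma~\ref{lem:slice}. The
$k$-th factor has $h=s$, and $y_l$ occurs in it $W_{kl}$ times. The function $\Psi$ is a single such
factor with $h=N$, in which each $y_l$ occurs $s$ times. Put $u=(\ee^{\ii y_l})_{l\in[m]}$ and
\[
H_P(y)=\frac{\beta-2}2\,u^*(I-P)u=(\beta-2)\sum_{k<l}P_{kl}\big(1-\cos(y_k-y_l)\big).
\]
Since $\sum_k(1-|(Mu)_k|^2)=u^*(I-P)u$ and $m/s=O(1)$, Lemma~\ref{lem:slice}(a) gives
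\begin{equation}
\label{eq:dominate}
|\Psi_\sigma|\le C\ee^{-H_P},\qquad|\Psi|\le C\ee^{-H_\Pi}.
\end{equation}

\subsection{Upper bounds for arbitrary permutations}
\label{sec:upper}

The function $H_P$ is the Hamiltonian of a system of plane rotors. We bound its partition function by
integrating out the rotors one at a time.

\begin{lemma}
\label{lem:rotor}
Let $P$ be a symmetric, positive semi-definite, doubly stochastic $m\times m$ matrix with trace $t$.
Then\\
{\rm (a)} $\int\ee^{-H_P}\le\int\ee^{-H_P/2}\le C^n\beta^{-(m-t)/2}$;\\
{\rm (b)} $\int\ee^{-H_P}\le(2\pi\beta)^{-m/2}\,\ee^{Ct(\log n)^2}$;\\
{\rm (c)} $\int\ee^{-H_P}\le C^n\prod_l\big(1+s(1-P_{ll})\big)^{-1/4}$.
\end{lemma}

\begin{proof}
Consider any symmetric couplings $J_{kl}\ge0$, $k\ne l$, with Laplacian matrix $\Lambda$, and let
$Z=\int\exp(-\sum_{k<l}J_{kl}(1-\cos(y_k-y_l)))\,\dd y$. We apply Gaussian elimination to
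$\Lambda+2I$. At each stage the current Schur complement is a Laplacian plus a diagonal matrix, whose
entries $w_k$ we call masses. Indeed, eliminating an index $l$ with total coupling $x=\sum_kJ_{kl}$
uses the pivot $d=x+w_l$ and makes the replacements
\[
J_{kk'}\to J_{kk'}+J_{kl}J_{k'l}/d,\qquad w_k\to w_k+J_{kl}w_l/d .
\]
So each mass stays at least $2$, the total mass stays at most $2m$, and no diagonal entry of the
Schur complement increases. Because $d\ge x+2$, inequality \eqref{eq:star} shows that the partition
function before this step is at most $\Phi(x)$ times the partition function after it.

We always eliminate an index of smallest mass. Let $d_j$ and $\hat w_j$ be its pivot and its mass at
the stage where $j$ indices remain. Then
\begin{equation}
\label{eq:elim}
Z\le\prod_{j=1}^m\Phi(d_j-\hat w_j),\qquad\prod_{j=1}^md_j=\det(\Lambda+2I),\qquad
2\le\hat w_j\le\frac{2m}j .
\end{equation}
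Since $1+d_j-\hat w_j\ge d_j/\hat w_j$ and $\prod_j\hat w_j\le(2\ee)^m$, it follows from
\eqref{eq:Phi} that
\begin{equation}
\label{eq:det}
Z\le C^m\det(\Lambda+2I)^{-1/2}.
\end{equation}

Now take $\Lambda=(\beta-2)(I-P)$. By concavity, $\log(2+(\beta-2)x)\ge x\log\beta$ on $[0,1]$, so
that $\det(\Lambda+2I)\ge\beta^{m-t}$. Halving $\Lambda$ lowers this determinant by a factor of at
most $2^m$, and so \eqref{eq:det} gives (a).

For (b), note that $d_j\le\beta$ for all $j$ and $\prod_j(\beta/d_j)\le\beta^t$. Hence at most
$Ct\log n$ indices have $d_j<\beta/2$. At most $8m/\beta=O(1)$ indices have $\hat w_j>\beta/4$. For
these two kinds of indices we use $\Phi\le1$. For all the others, \eqref{eq:Phi} gives
\[
\sqrt{2\pi\beta}\,\Phi(d_j-\hat w_j)\le(\beta/d_j)^{1/2}\,\ee^{C\hat w_j/\beta}.
\]
Since $\sum_j\hat w_j/\beta\le C\log n$ and $t\ge1$, (b) follows from \eqref{eq:elim}.

For (c), integrate out $y_1,y_2,\dots$ in this order, and each time bound the exponential on the
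right of \eqref{eq:star} by $1$. This gives $Z\le\prod_l\Phi(\sum_{k>l}J_{kl})$, and the reverse
order gives $Z\le\prod_l\Phi(\sum_{k<l}J_{kl})$. Take the geometric mean of the two bounds, and use
$\Phi(x)\Phi(x')\le C(1+x+x')^{-1/2}$ and $\sum_{k\ne l}J_{kl}=(\beta-2)(1-P_{ll})$.
\end{proof}

Define the \emph{defect} of colour $l$ to be $\partial_l=s-\max_kW_{kl}$. Since
$P_{ll}=\sum_kM_{kl}^2\le\max_kM_{kl}$, we have $s(1-P_{ll})\ge\partial_l$. Combining
Lemma~\ref{lem:rotor} with \eqref{eq:standing}, \eqref{eq:fourier} and \eqref{eq:dominate}, we get,
for every $\sigma$,
\begin{equation}
\label{eq:crude}
R(\sigma)\le\ee^{Ct(\log n)^2},\qquad R(\sigma)\le C^n\beta^{t/2},\qquad
q(\sigma)\le C^n\prod_l(1+\partial_l)^{-1/4}.
\end{equation}

\subsection{Asymptotics for typical permutations}
\label{sec:typical}

\begin{lemma}
\label{lem:local}
If $\sigma$ is typical, then $|R(\sigma)-1|\le Cn^{-1/6}(\log n)^4$.
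\end{lemma}

\begin{proof}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. By \eqref{eq:typical},
\begin{equation}
\label{eq:gap}
\max_{k,l}P_{kl}\le C/n,\qquad t\le C,\qquad\|M-\Pi\|^2=\|P-\Pi\|\le Cn^{-1/3}.
\end{equation}
Put $\rho=n^{-1/2}(\log n)^2$ and $\mathcal V=\{y\in\Real^m\colon y\perp\ones,\ \|y\|_\infty\le\rho\}$.
Let $\mathcal U$ be the image of $\mathcal V+\Real\ones$ in $\TT^m$. By \eqref{eq:fourier}, it is
enough to bound $\int|\Psi_\sigma-\Psi|$.

\medskip\noindent
\emph{Step 1: the complement of $\mathcal U$.}
By Lemma~\ref{lem:rotor}(a), for a large enough constant $K$,
\[
\int_{\{H_P>Kn\}}\ee^{-H_P}\le\ee^{-Kn/2}\int\ee^{-H_P/2}\le\ee^{-n}(2\pi\beta)^{-m/2}.
\]
Suppose that $H_P(y)\le Kn$, and let $\bar u$ be the average of the $u_l$. By \eqref{eq:gap},
$\|u-\bar u\ones\|^2\le2u^*(I-P)u\le C$, and so $|\bar u|=1-O(1/n)$. The columns of $P$ have norm
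$O(n^{-1/2})$. Hence, by Cauchy-Schwarz,
\[
F_l:=\sum_{k\ne l}P_{kl}u_k=\bar u+O(n^{-1/2}),\qquad l\in[m].
\]
If every $u_l$ is within angle $\rho/4$ of $F_l$, then every $u_l$ is within angle $\rho/2$ of
$\bar u$, and so $y\in\mathcal U$. Thus, if $y\notin\mathcal U$, then for some $l$ we have
$|F_l|\ge\frac12$ and the angle between $u_l$ and $F_l$ exceeds $\rho/4$.

Under the probability measure with density proportional to $\ee^{-H_P}$, the conditional density of
$y_l$ given the other coordinates is proportional to $\exp((\beta-2)|F_l|\cos(y_l-\arg F_l))$. So the
last event has probability at most $Cm\sqrt n\,\ee^{-cn\rho^2}\le\ee^{-c(\log n)^4}$. We multiply
this by the bound in Lemma~\ref{lem:rotor}(b). The same argument applies to $\Pi$ in place of $P$. By
\eqref{eq:dominate} and \eqref{eq:standing}, we obtain
\begin{equation}
\label{eq:outside}
\int_{\TT^m\setminus\mathcal U}\big(|\Psi_\sigma|+|\Psi|\big)\le n^{-1}\,\Pro_L(\Gamma).
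\end{equation}

\medskip\noindent
\emph{Step 2: comparison on $\mathcal V$.}
Let $y\in\mathcal V$. Apply Lemma~\ref{lem:slice}(b) to the $m$ factors of $\Psi_\sigma$ and to
$\Psi$, and subtract the exponents. The error terms add up to $O(m\rho^3+N\rho^5)=O(n^{-1/4})$. Let
$y^j$ denote the coordinatewise power. The $j$-th raw moment in the $k$-th factor is $(My^j)_k$, and
its average over $k$ is the $j$-th raw moment in $\Psi$. Note that $My=(M-\Pi)y$ is orthogonal to
$\ones$ and that $\|My\|\le Cn^{-1/6}\sqrt m\rho$.

The difference of the quadratic terms is
\[
-\frac v2\frac{s^2}{s-1}\big(\|y\|^2-\|My\|^2\big)+\frac v2\frac{Ns}{N-1}\|y\|^2
=\frac v2\big(s\|My\|^2-\|y\|^2\big)+O(n^{-1/4}).
\]
The term $s^{-1}I$ in \eqref{eq:typical} cancels $\|y\|^2$, so the main term on the right equals
$Q(y)=\frac\beta2\langle y,\mathcal Ey\rangle$.

The difference of the cubic terms is $\ii Y(y)$, where $Y(y)$ is real and
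\[
|Y(y)|\le Cs\,\Big|-3\langle My,(M-\Pi)y^2\rangle+2\sum_k(My)_k^3\Big|
\le Cs\,\|My\|\,n^{-1/6}\sqrt m\rho^2\le Cn^{1/3}(\log n)^4\|My\|.
\]

The quartic term in Lemma~\ref{lem:slice}(b) is $h\rho^4$ times a polynomial in the first four raw
moments of $z/\rho$. These moments lie in $[-1,1]$, and the polynomial has bounded coefficients that
do not depend on $h$. Expand it around the averages over $k$ of the moments. The linear terms sum to
zero, so the difference of the quartic terms is at most
\[
Cs\rho^4\sum_{j=1}^4\|(M-\Pi)(y/\rho)^j\|^2\le CN\rho^4n^{-1/3}=O(n^{-1/4})
\]
in modulus. Altogether, for $y\in\mathcal V$,
\begin{equation}
\label{eq:compare}
\Psi_\sigma(y)=\Psi(y)\,\ee^{Q(y)+\ii Y(y)+O(n^{-1/4})},\qquad
|\Psi(y)|\le C\exp\Big(-\frac\beta2\|y\|^2+Cs\sum_ly_l^4\Big),
\end{equation}
where the second bound follows from Lemma~\ref{lem:slice}(b) and $\mu_2^2\le\mu_4$.

\medskip\noindent
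\emph{Step 3: Gaussian integration.}
Let $x_1,\dots,x_m$ be independent $\mathcal N(0,1/\beta)$ variables with average $\bar x$, put
$y=x-\bar x\ones$, and write $\Exp_*$ for the expectation. The map $(y,\theta)\mapsto y+\theta\ones$
is a bijection from $\mathcal V\times[0,2\pi)$ onto $\mathcal U$, with Jacobian $\sqrt m$. Together
with the normalisation of the Gaussian density on $\ones^\perp$, this produces the factor
$\sqrt m(2\pi\beta)^{-(m-1)/2}\asymp\Pro_L(\Gamma)$. Using \eqref{eq:compare} and
$|\ee^\xi-1|\le|\xi|\ee^{|\mathrm{Re}\,\xi|}$, we get
\begin{equation}
\label{eq:inside}
\int_{\mathcal U}|\Psi_\sigma-\Psi|\le C\,\Pro_L(\Gamma)\;
\Exp_*\Big[1_{\mathcal V}(y)\,\ee^{Cs\sum_ly_l^4}\cdot\ee^{|Q|}\cdot\big(|Q|+|Y|+n^{-1/4}\big)\Big].
\end{equation}
We apply H\"older's inequality to the three factors, with exponents $4,4,2$.

The variable $\bar x$ is independent of $y$, and $|\bar x|\le n^{-1/2}$ with probability at least
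$\frac12$. On this event, $y\in\mathcal V$ implies $\|x\|_\infty\le2\rho$ and
$s\sum_ly_l^4\le8s\sum_lx_l^4+C$. Since $s\rho^4\to0$ and $s\,\Exp_*[x_1^4]=O(1/n)$, the fourth
moment of the first factor is at most
\[
C\,\Exp_*\big[1_{\{|x_1|\le2\rho\}}\ee^{Csx_1^4}\big]^m\le C(1+C/n)^m\le C .
\]
Next, $Q$ is a quadratic form in standard Gaussian variables with matrix
$\frac12(I-\Pi)\mathcal E(I-\Pi)$. The trace and the Hilbert-Schmidt norm of this matrix are
$O(n^{-1/3})$. Diagonalising it, we find $\Exp_*[\ee^{4|Q|}]\le C$ and
$\Exp_*[Q^2]\le Cn^{-2/3}$. Finally, $\Exp_*[\|My\|^2]=(t-1)/\beta\le C/n$, so that
$\Exp_*[Y^2]\le Cn^{-1/3}(\log n)^8$. Hence the expectation in \eqref{eq:inside} is at most
$Cn^{-1/6}(\log n)^4$. Together with \eqref{eq:outside}, this proves the lemma.
\end{proof}

\subsection{Counting atypical permutations}
\label{sec:count}

The next four lemmas use the bound $D$ mainly through the following observation.
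\begin{quote}
$(\star)$ Given $\sigma(i)$ and the colour of $\sigma\{i,j\}$, there are at most $D$ possibilities
for $\sigma(j)$. In particular, given the images of at most $n/2$ vertices, including $i$ but not
$j$, the pair $\sigma\{i,j\}$ has a prescribed colour with probability at most $2D/n$.
\end{quote}
We also use two standard consequences of the Azuma-Hoeffding inequality (see \cite{McD}). Let $T$ be
a function of $n$ independent variables that changes by at most $K$ when one variable is changed, or a
function of a uniform permutation of $[n]$ that changes by at most $K$ when two values are swapped.
Then $T$ deviates from its mean by $x$ or more with probability at most $2\exp(-x^2/(2nK^2))$.

\begin{lemma}
\label{lem:typical}
$\bP(\sigma\text{ is not typical})\le\exp(-n^{1/10})$.
\end{lemma}

\begin{proof}
Let $\tau=\sigma^{-1}$. Then $s^2P_{ll'}=\sum_kW_{kl}W_{kl'}$ counts the $(e,f)\in B_l\times B_{l'}$
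with $\omega(\tau e)=\omega(\tau f)$. The terms with $e=f$ contribute $s1_{\{l=l'\}}$. There are
$O(n)$ terms in which $e$ and $f$ share one vertex, and each has probability $O(1/n)$ by $(\star)$.
Each of the other $s^2-O(n)$ terms has probability
$(s-O(1))/\binom{n-2}2=m^{-1}(1+O(1/n))$. Hence
\[
\bE[P_{ll'}]=m^{-1}+s^{-1}1_{\{l=l'\}}+O(n^{-2}).
\]

Put $w=n^{1/9}$ and $j=\lceil w/2D\rceil$. If $W_{kl}>w$, then $\sigma$ maps some $j$ disjoint pairs
of $B_k$ into $B_l$. So, by $(\star)$,
\[
\bP\big(\max\nolimits_{k,l}W_{kl}>w\big)\le m^2\,\frac{s^j}{j!}\Big(\frac{2D}n\Big)^j\le\ee^{-w}.
\]
Outside this event, $s^2P_{ll'}$ equals $T=\sum_k(W_{kl}\wedge w)(W_{kl'}\wedge w)$, and so the means
of the two differ by $o(1)$. Swapping two values of $\tau$ changes $\tau f$ for at most $2D$ pairs
$f$ of each class. It therefore changes each column of $W$ by at most $4D$ in $\ell^1$-norm, and $T$
by at most $8Dw$. Thus $|T-\bE[T]|\ge\frac12s^2n^{-4/3}$ has probability at most
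$2\exp(-cn^{1/9})$. A union bound over $l,l'$ completes the proof.
\end{proof}

A \emph{link} is an ordered couple $(e,f)$ of disjoint pairs with $\omega(e)=\omega(f)$. It is
\emph{preserved} by $\sigma$ when $\omega(\sigma e)=\omega(\sigma f)$.

\begin{lemma}
\label{lem:tail}
For $n^{1/20}\le x\le m$ we have $\bP(t\ge x)\le\exp(-cx^{1/3}n^{2/3}\log n)$.
\end{lemma}

\begin{proof}
The number $ts^2=\sum_{k,l}W_{kl}^2$ counts the $(e,f)$ with $\omega(e)=\omega(f)$ and
$\omega(\sigma e)=\omega(\sigma f)$. At most $2DN$ of them have $e\cap f\ne\emptyset$. So $t\ge x$
implies that at least $xs^2/2$ links are preserved.

Let $j=\lfloor c(xn^2)^{1/3}\rfloor$, with $c$ so small that $4j\le n/2$ and $D(4j)^3\le xs^2/4$.
Call a sequence of $j$ links \emph{fresh} when each link contains a vertex that is in none of the
earlier ones. A set of at most $4j$ vertices spans at most $D(4j)^3$ links. Hence, if $t\ge x$, then
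at least $(xs^2/4)^j$ fresh sequences consist of preserved links.

On the other hand, there are at most $(Ns)^j$ fresh sequences. For a given one, reveal $\sigma$ link
by link, each time keeping a new vertex for last. By $(\star)$, all its links are preserved with
probability at most $(2D/n)^j$. Markov's inequality gives
$\bP(t\ge x)\le(8DN/(nsx))^j\le(C/x)^j$.
\end{proof}

When $t$ is of order $m$ we need the correct constant in front of $n\log n$. Fix $\eta\in(0,1)$, and
call a vertex $i$ \emph{poor} (for $\sigma$) when
\[
\sum_{e\ni i}M_{\omega(e),\omega(\sigma e)}<\eta(n-1).
\]

\begin{lemma}
\label{lem:poor}
At most $C^nn^{\zeta n}$ permutations have exactly $\zeta n$ poor vertices, where $C$ may depend on
$\eta$.
\end{lemma}

\begin{proof}
Fix $\sigma$. A link $(e,f)$ is \emph{at} $i$ when $i\in e$. There are at most $ns$ links at $i$, and
any other vertex lies in at most $s+Dn$ of them. If $i$ is not poor, then at least
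$(\eta s-2D)(n-1)\ge\eta ns/2$ links at $i$ are preserved.

Let $U$ contain each vertex independently with probability $\theta=1/\log n$. Call a link at $i$
\emph{visible} when its other three vertices are in $U$. By the bounded differences inequality, with
probability at least $1-Cn\exp(-c\theta^6n)>0$ the following all hold:
\begin{itemize}
\item $|U|\le2\theta n$;
\item at every vertex, at most $2\theta^3ns$ links are visible;
\item at every vertex that is not poor, at least $\eta\theta^3ns/4$ preserved links are visible.
\end{itemize}
Fix such a set $U$. We describe $\sigma$ by first giving $U$, the set of poor vertices, and the values
of $\sigma$ on these two sets. For this there are at most
$4^nn^{2\theta n+\zeta n}=(4\ee^2)^nn^{\zeta n}$ possibilities.

Let $i$ be any remaining vertex. Each visible link $(\{i,j\},f)$ at $i$ gives one vote to every
vertex $i'$ with $\omega(\{i',\sigma(j)\})=\omega(\sigma f)$. The votes are determined by the data
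already given, and there are at most $2D\theta^3ns$ of them. The vertex $\sigma(i)$ receives at least
$\eta\theta^3ns/4$ votes, which leaves at most $8D/\eta$ possibilities for it.
\end{proof}

Our last count is for permutations that are close to symmetries of the colouring. It is the source of
both correction terms in \eqref{eq:below}.

\begin{lemma}
\label{lem:symmetries}
Fix $K>0$. At most $D^n\ee^{C(\log n)^2}$ permutations satisfy $\sum_l\log(1+\partial_l)\le Kn$,
where $C$ may depend on $K$.
\end{lemma}

\begin{proof}
Fix such a $\sigma$, and put $\tau=\sigma^{-1}$ and $K'=\ee^{8DK}$. Call a colour $l$ \emph{intact}
when $\partial_l\le K'$. At most $n/8D$ colours are not intact. For each intact $l$ there are a colour
$k(l)$ and a set $B_l'\subseteq B_l$ such that $|B_l\setminus B_l'|\le K'$ and
$\tau B_l'\subseteq B_{k(l)}$.

Let $F$ be the graph whose edge set is the union of the $B_l'$. The colours that are not intact
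account for at most $n/8$ pairs at each vertex. The sets $B_l\setminus B_l'$ contain at most $3K'n$
pairs in total, so at most $48K'$ vertices lie in more than $n/8$ of these pairs. Every other vertex
has degree at least $\frac34n-1$ in $F$, and we call such a vertex \emph{full}.

Starting from the empty graph on $[n]$, we add sets $B_l'$ one by one. Suppose that the current graph
has $r\ge96K'+2$ components. At least $r/2$ of them have at most $n/2$ vertices and contain a full
vertex. This vertex has at least $n/4$ edges of $F$ that leave its component, and they carry at least
$n/4D$ different colours. Since $m\le3n$, there is an intact $l$ such that edges of $B_l'$ leave at
least $r/24D$ components. Adding $B_l'$ reduces the number of components by at least $r/48D$. After
$O(\log n)$ steps we thus reach a graph $F'$ with fewer than $96K'+2$ components.

To describe $\tau$, list $l$, $k(l)$ and $B_l\setminus B_l'$ for each colour that was used, and give
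the value of $\tau$ at the smallest vertex of each component of $F'$. For this there are
$n^{O(\log n)}$ possibilities. These data determine $F'$ and the colour of $\tau f$ for every edge
$f$ of $F'$. Following a spanning forest of $F'$ and applying $(\star)$ to $\tau$, we have at most $D$
possibilities for each further vertex.
\end{proof}

\subsection{Summation over the permutations}
\label{sec:sum}

We bound $\bE[R]$ by covering the permutations with five sets. The constant $\alpha_0\in(0,1)$ is
chosen in (iii), and we then take $\eta=\alpha_0/5$ in the definition of poor vertices.

\medskip\noindent
\emph{(i) Typical $\sigma$.} By Lemma~\ref{lem:local}, these contribute at most
$1+Cn^{-1/6}(\log n)^4$.

\medskip\noindent
\emph{(ii) Atypical $\sigma$ with $t\le n^{1/20}$.} By \eqref{eq:crude} and Lemma~\ref{lem:typical},
these contribute at most $\exp(Cn^{1/20}(\log n)^2-n^{1/10})\le1/n$.

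\medskip\noindent
\emph{(iii) $n^{1/20}\le t\le\alpha_0m$.} Split this range into $O(\log n)$ intervals $[x,2x]$ with
$n^{1/20}\le x\le\alpha_0m$. On such an interval, \eqref{eq:crude} gives
$\log R\le C\min\{x(\log n)^2,\,n+x\log n\}$. Using the first term when $x\le n/(\log n)^2$ and the
second term otherwise, we get
\[
\frac{\log R}{x^{1/3}n^{2/3}\log n}\le C(\log n)^{-1/3}+C\alpha_0^{2/3}.
\]
Choose $\alpha_0$ so small that, for large $n$, this is at most half of the constant $c$ in
Lemma~\ref{lem:tail}. Then the total contribution is at most $1/n$.

\medskip\noindent
\emph{(iv) $t\ge\alpha_0m$, with at least $K_1n/\log n$ poor vertices.} Let $\zeta n$ be the number
of poor vertices, and put $\alpha=t/m=N^{-1}\sum_eM_{\omega(e),\omega(\sigma e)}$. Separating the
pairs that avoid the poor vertices from the other pairs, we get
\[
\alpha\le(1-\zeta)^2+2\eta\zeta=1-\zeta-\zeta(1-\zeta-2\eta).
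\]
Since $\alpha\ge5\eta$, the inequality implies $1-\zeta\ge3\eta$, and hence
$\alpha\le1-\zeta-\eta\zeta$. By \eqref{eq:crude} and \eqref{eq:standing},
$R\le C^n\beta^{\alpha m/2}\le C^nn^{\alpha n}$. By Lemma~\ref{lem:poor}, each value of $\zeta$
contributes at most
\[
\frac{C^nn^{\zeta n}}{n!}\,n^{(1-\zeta-\eta\zeta)n}\le C^nn^{-\eta\zeta n}\le C^n\ee^{-\eta K_1n}.
\]
For a large enough constant $K_1$, the total contribution is at most $1/n$.

\medskip\noindent
\emph{(v) Fewer than $K_1n/\log n$ poor vertices.} By Lemma~\ref{lem:poor}, there are at most
$\ee^{K_2n}$ such permutations, for some constant $K_2$. Those with $q(\sigma)\le\ee^{-K_2n}$ add at
most $1$ to $\sum_\sigma q(\sigma)$. By \eqref{eq:crude}, the others satisfy
$\sum_l\log(1+\partial_l)\le K_3n$ for some constant $K_3$, and so Lemma~\ref{lem:symmetries} bounds
their number. Since $q\le1$ and $\Pro_L(\Gamma)\ge\ee^{-S_n}$, the contribution to $\bE[R]$ is at most
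\[
\big(1+D^n\ee^{C(\log n)^2}\big)\,\ee^{S_n}/n!\,.
\]
None of the constants so far depends on $C_0$. For $C_0$ large enough, \eqref{eq:below} makes this
contribution at most $1/n$.

\medskip
We conclude that $\bE[R]-1\le n^{-1/7}$ for large $n$, and Lemma~\ref{lem:moments}(a) gives
\eqref{eq:invariant}. Taking $\varphi$ to be an indicator, we get $\TV_n\le n^{-1/14}$. The claim
$S_n=\Theta(n\log n)$ follows from \eqref{eq:below} and Section~\ref{sec:ensembles}.

It remains to consider the largest eigenvalue. By \cite[Theorem 1]{AKV}, the canonical probability
that $\lambda_1$ deviates from its median by more than $x$ is at most $4\ee^{-x^2/32}$. With
\eqref{eq:transfer}, this gives $\Var_L[\lambda_1]\le C\log n$. So
$\Emic[\lambda_1]-\Exp_L[\lambda_1]\to0$ by \eqref{eq:invariant}, while
$\Ecan[\lambda_1]-\Exp_L[\lambda_1]\to0$ by Theorem~\ref{thm:source}(2). Hence $\Delta_\infty=0$.
\qed

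\section{Proof of Theorems~\ref{thm:main}(2) and \ref{thm:sharp}: sharpness of the threshold}
\label{sec:above}

Lemma~\ref{lem:moments}(b) and \eqref{eq:transfer} show that, for every group $\mathcal A$ that
preserves $\Gamma$,
\begin{equation}
\label{eq:first}
1-\TV_n\le Cn\,n!\,\ee^{-S_n}/|\mathcal A|.
\end{equation}
The trivial group gives Theorem~\ref{thm:main}(2).

For Theorem~\ref{thm:sharp}, let $n=2^j$ with $j\ge4$. Write the vertices as
$x=(x',x'')\in\FF_2^2\times\FF_2^{j-2}$. For each $a\in\FF_2^2$, fix a non-zero linear form $\ell_a$
on $\FF_2^2$ with $\ell_a(a)=0$. Define
\[
\omega(\{x,y\})=\big(x+y,\ \ell_{x'+y'}(x')\big).
\]
This is symmetric in $x$ and $y$, because $\ell_{x'+y'}(x'+y')=0$. It cuts each of the $n-1$ perfect
matchings on which $x+y$ is constant into two halves. So $\omega$ is a $1$-colouring with $m=2(n-1)$
and $s=n/4$. By \eqref{eq:entropy},
\begin{equation}
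\label{eq:example}
S_n=(n-1)\log\big(\tfrac12\pi vn\big)+O(1)=\log n!+n\log\big(\tfrac12\pi\ee v\big)+O(\log n).
\end{equation}
Part (1) now follows from Theorem~\ref{thm:main}.

For part (2), note that $\frac12\pi\ee v<1$ at $p=\frac14$ and $\frac12\pi\ee v>1$ at $p=\frac12$.
Between these values $p$ moves in steps of size $4/n$, and by the first equality in
\eqref{eq:example} each step changes $S_n$ by $O(1)$. Hence we can choose $p(n)\in[\frac14,\frac12]$
such that $S_n=\log n!-(\log n)^2+O(1)$.

The maps $(x',x'')\mapsto(x',Ax'')$ with $A\in\mathrm{GL}_{j-2}(\FF_2)$ permute the colour classes,
and so they preserve $\Gamma$. They form a group of order at least $\frac142^{(j-2)^2}$. By
\eqref{eq:first},
\[
1-\TV_n\le Cn\exp\big((\log n)^2-(j-2)^2\log2\big).
\]
Since $j=\log n/\log2$ and $1/\log2>1$, the right-hand side tends to $0$. \qed

\begin{thebibliography}{99}
\small

\bibitem{AKV}
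N. Alon, M. Krivelevich and V.H. Vu, On the concentration of eigenvalues of random symmetric
matrices, \emph{Israel J. Math.} 131 (2002), 259--267.

\bibitem{BCE}
V. Bapst, A. Coja-Oghlan and C. Efthymiou, Planting colourings silently, arXiv:1411.0610.

\bibitem{BH}
A. Barvinok and J.A. Hartigan, The number of graphs and a random graph with a given degree sequence,
\emph{Random Structures Algorithms} 42 (2013), 301--348.

\bibitem{DGHH}
P. Dionigi, D. Garlaschelli, R.S. Hazra and F. den Hollander, Largest eigenvalue of the configuration
model and breaking of ensemble equivalence, arXiv:2312.07812.

\bibitem{DGHM}
P. Dionigi, D. Garlaschelli, F. den Hollander and M. Mandjes, A spectral signature of breaking of
ensemble equivalence for constrained random graphs, \emph{Electron. Commun. Probab.} 26 (2021).

\bibitem{EK}
O. Evnin and D. Krioukov, Ensemble inequivalence and phase transitions in unlabeled networks,
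arXiv:2411.02739.

\bibitem{GHR}
D. Garlaschelli, F. den Hollander and A. Roccaverde, Covariance structure behind breaking of ensemble
equivalence in random graphs, \emph{J. Stat. Phys.} 173 (2018), 644--662.

\bibitem{HST}
E. Hogan, A. Scott and D. Tsarev, Colour-balanced subgraphs, arXiv:2604.09449.

\bibitem{HM}
F. den Hollander and M. Markering, Breaking of ensemble equivalence for dense random graphs under a
single constraint, arXiv:2107.04351.

\bibitem{McD}
C. McDiarmid, On the method of bounded differences, in: \emph{Surveys in Combinatorics 1989},
Cambridge University Press, 148--188.

\bibitem{MW}
B.D. McKay and N.C. Wormald, Asymptotic enumeration by degree sequence of graphs of high degree,
\emph{European J. Combin.} 11 (1990), 565--580.

\bibitem{Mi}
G.L. Miller, On the $n^{\log n}$ isomorphism technique, in: \emph{Proc. 10th ACM Symposium on Theory
of Computing} (1978), 51--58.

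\bibitem{PHSHK}
J. Paton, H. Hartle, H. Stepanyants, P. van der Hoorn and D. Krioukov, Entropy of labeled versus
unlabeled networks, arXiv:2204.08508.

\bibitem{SMHG}
T. Squartini, J. de Mol, F. den Hollander and D. Garlaschelli, Breaking of ensemble equivalence in
networks, \emph{Phys. Rev. Lett.} 115 (2015), 268701.

\bibitem{T}
H. Touchette, Equivalence and nonequivalence of ensembles: thermodynamic, macrostate, and measure
levels, \emph{J. Stat. Phys.} 159 (2015), 987--1016.

\bibitem{WXY}
Y. Wu, J. Xu and S.H. Yu, Testing correlation of unlabeled random graphs, \emph{Ann. Appl. Probab.}
33 (2023), 2519--2558.

\bibitem{X}
Z. Xiang, Almost all graphs are determined by their generalized spectrum, arXiv:2610.11047.

\end{thebibliography}

\end{document}
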